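# Monotone noise control of excitable phase oscillators with slow positive feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite networks of noisy phase oscillators that excite one another through slow event-triggered feedback. The units have arbitrary smooth, non-constant periodic drifts of positive mean. The feedback is increasing, with gain below one at high activity, and backward rotation is limited by a distant wall. We prove that, in the limit of slow feedback, the network selects a single activity state at all but countably many noise intensities. The selected activity of every unit increases strictly with the noise, so every noise-induced switch is sharp and directed upward. For one unit with linear feedback we need no wall and obtain the exact nonequilibrium potential. For Adler's equation this yields the complete slow-feedback phase diagram. Noise switches the unit at most once, and it does so in an interval of drivings that reaches into the deterministically bistable regime. Near the switch the Fano factor is exponentially large in the feedback time.

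## Introduction

Excitable systems turn fluctuations into events, such as the spikes of a neuron or the pulses of a laser [1]. If each event makes further events more likely, several levels of activity can sustain themselves. Up and down states of neural networks are a familiar example [2]. A self-consistency equation for the event rates lists the candidate levels, but it does not say which of them is occupied.

Kromer, Pinto, Lindner and Schimansky-Geier [3] examined this question for Adler's equation with the event-triggered feedback of Ref. [4]. In their numerical study the noise intensity alone moves almost all probability from the low-activity to the high-activity state. They found up to three self-consistent rates graphically and treated the occupation probabilities as parameters. Franović *et al.* [5] later computed folds, a cusp and switching statistics for a related model, again numerically.

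It is not obvious that noise should favor the active state, because it speeds up escapes from both states. In systems with inverse stochastic resonance it can in fact suppress firing [6]. General theory does not decide the direction either. Large deviations for slow–fast systems express occupation probabilities through a variational problem [7,8], which has no explicit solution for a general network. Zero-noise limits of irreducible cooperative systems are known to concentrate on stable equilibria [9], but this does not identify the equilibrium.

Here we show that the direction found in Ref. [3] is a general law for phase units with slow positive feedback, whatever the shape of their drifts and the architecture of the network. The proof rests on an exact identity for the noise dependence of the event statistics and on a sharp-threshold argument. We then determine the slow-feedback phase diagram of the model of Ref. [3].

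## Noisy oscillators with event-triggered coupling

We consider $n$ units driven by independent Brownian motions,

$$d\phi_i=[f_i(\phi_i)+u_i(y)]\,dt+\sqrt{2D}\,dB_i,\qquad \tau\,dy_i=-y_i\,dt+2\pi\,dN_i .\tag{1}$$

When $\phi_i$ reaches $2\pi$, the count $N_i$ increases by one and $\phi_i$ is reset to $0$. Thus $y_i/2\pi\ge0$ is the event rate of unit $i$, averaged over the feedback time $\tau$. We make two assumptions throughout.

- Each $f_i$ is smooth, $2\pi$-periodic and non-constant, with positive mean. The unit may be excitable or oscillatory.
- Each input $u_i\ge0$ is Lipschitz and nondecreasing in every $y_j$. There are weights $e_i\ge1$ and constants $c_0$ and $0<a<1$ such that $u_i(y)\le(c_0+a\|y\|)e_i$, where $\|y\|=\max_j y_j/e_j$.

The second assumption allows saturating excitation of any strength. It also allows $u=Ay$ for any nonnegative matrix $A$ of spectral radius below one. The model of Ref. [3] is $n=1$, $f=\omega_0-\sin\phi$, $u=ay$.

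For networks we reflect the phases at a *wall* $\phi_i=-L$, where $L=L(\tau)$ is any function with $L\to\infty$ and $L/\tau\to0$. The wall prevents a unit from storing a macroscopic number of backward turns. Our single-unit results are proved without it.

We repeatedly use the following comparison principle. Of two copies of a unit with the same noise and initial phase, the one with the larger input has at least as many events. Indeed, $\phi+2\pi N$ solves a scalar equation with Lipschitz drift, and the reflecting level $2\pi N-L$ increases with its running maximum.

**Lemma 1.** *For each $D$ there is $c_1>0$ such that $\limsup_{t\to\infty}\mathbb E\,e^{\tau\|y(t)\|}\le e^{c_1\tau}$ for all $\tau\ge1$, all $1\le L\le\infty$ and all initial states.*

*Proof.* Take a smooth $g$ that vanishes below $-1$, with $0\le g'\le1$ and $g'=1$ on $[0,2\pi]$. Then $s_i=[y_i+g(\phi_i)/\tau]/e_i$ is continuous at events and does not feel the wall. Put $s=\max_i s_i\ge\|y\|$. By Itô's formula the drift of $e^{\tau s_i}$ is at most $(C-s_i+as)e^{\tau s_i}$. Since $(s-s_i)e^{\tau s_i}\le e^{\tau s}$, the drift of $\Phi=\sum_i e^{\tau s_i}$ is at most
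$$[C'-(1-a)s]\Phi\le-\Phi+e^{c_1\tau}.$$
Localization and Gronwall's inequality give the claim and exclude explosion. ∎

## Selection of the activity state

Let $v_i(u,D)/2\pi$ be the event rate of unit $i$ at constant input $u$, without a wall. The candidate states are the solutions of

$$y_i=v_i(u_i(y),D),\qquad i=1,\dots,n.\tag{2}$$

Call a set $\mathcal A$ *rare at $D$* if there is $c>0$ such that, for all large $\tau$ and every initial state,
$$\limsup_{t\to\infty}\mathbb P(y(t)\in\mathcal A)\le e^{-c\tau}.$$

**Theorem 1.** *For the network (1) with a wall, there is a function $y^*:(0,\infty)\to(0,\infty)^n$, strictly increasing in every coordinate, with the following properties.*

1. *For every $D$, the one-sided limits $y^*(D\pm)$ solve Eq. (2).*
2. *For every $D$, the complement of any neighborhood of the box $\{y^*(D-)\le y\le y^*(D+)\}$ is rare at $D$.*

Outside a countable set of noise intensities the box is a single point, however many solutions Eq. (2) has. Each activity level of each unit is crossed at no more than one noise intensity. In particular, re-entrant transitions are impossible.

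For the model of Ref. [3] we can also say when a jump occurs.

**Theorem 2.** *Let $n=1$, $f=\omega_0-\sin\phi$ and $u=ay$, with $\omega_0>0$, $0<a<1$ and no wall. There are $D_{\rm cr}\in(0,\infty)$ and functions $\omega_-<\Omega<\omega_+$ on $(0,D_{\rm cr})$, depending only on $a$, such that:*

1. *Eq. (2) has exactly three solutions $y_L<y_U<y_H$ if $D<D_{\rm cr}$ and $\omega_-(D)<\omega_0<\omega_+(D)$. It has two on the curves $\omega_0=\omega_\pm(D)$, and one otherwise.*
2. *Where there are three solutions, the stationary law concentrates as $\tau\to\infty$ at $y_L$ if $\omega_0<\Omega(D)$, and at $y_H$ if $\omega_0>\Omega(D)$. The concentration is exponentially fast.*
3. *$\Omega$ is continuous and strictly decreasing, and*
$$\Omega(D_{\rm cr}-)<\sqrt{1-a^2}<\Omega(0+)<1.\tag{3}$$

*The selected state jumps at exactly one noise intensity if $\Omega(D_{\rm cr}-)<\omega_0<\Omega(0+)$. Otherwise it is continuous in $D$.*

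Without noise, the slow-feedback model is bistable for $\sqrt{1-a^2}<\omega_0<1$. Ref. [3] concluded that noise control requires a driving just outside this range. Eq. (3) confirms control there. It also shows that, for slow feedback, control persists in part of the range itself.

## Theoretical calculation of the event statistics

We first treat one unit with constant input $u\ge0$. Brackets $\langle\cdot\rangle$ denote averages over a period. Put $b=f+u$ and $\omega=\langle b\rangle>0$. Let $T$ be the interevent interval without a wall.

Let $\lambda(K)$ be the principal periodic eigenvalue of
$$D^2\partial_\phi^2+D(b+2K)\partial_\phi+K^2+Kb .$$
Then $\lambda(K)/D$ is the scaled cumulant generating function of the unwrapped phase at the argument $K/D$, studied for instance in Refs. [10]. It is convex in $K$ and analytic in $(K,u,D)$, and $\lambda(0)=0$. If $g>0$ is the eigenfunction, $m=K+Dg'/g$ satisfies

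$$Dm'+m^2+bm=\lambda,\qquad\langle m\rangle=K.\tag{4}$$

For any smooth periodic $p$ with mean $K$, evaluating Eq. (4) at the extrema of $\int(m-p)$ gives

$$\min(Dp'+p^2+bp)\le\lambda(K)\le\max(Dp'+p^2+bp).\tag{5}$$

The choice $p=K$ shows that $\lambda=K^2+O(|K|)$. Being analytic, convex and not affine, $\lambda$ is strictly convex.

**Lemma 2.** *The function $\lambda$ attains its minimum $\lambda_*<0$ at $K=-\omega/2$. For $K\ge-\omega/2$,*

$$\mathbb E\,e^{-\lambda(K)T/D}=e^{-2\pi K/D},\tag{6}$$

*whereas $\mathbb E\,e^{-sT/D}=\infty$ for $s<\lambda_*$. In particular $v=\lambda'(0)$. For $K\ge-\omega/2$ the ratio $\lambda(K)/K$, read as $v$ at $K=0$, has strictly positive derivatives with respect to $u$ and $D$.*

*Proof.* Let $\rho>0$ be the stationary density on the circle for the drift $b+2m$, normalized by $\langle\rho\rangle=1$. It satisfies $-D\rho'+(b+2m)\rho=j$ with constant $j$. Varying Eq. (4) and averaging against $\rho$ gives

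$$\partial_K\lambda=j,\qquad\partial_u\lambda=\langle\rho m\rangle,\qquad\partial_D\lambda=\langle\rho m'\rangle .$$

Since $j\langle1/\rho\rangle=\omega+2K$, the minimum is at $-\omega/2$.

The martingale $\exp[(\int_0^{\phi(t)}m-\lambda t)/D]$ changes the drift to $b+2m$. For $K\ge-\omega/2$ this drift has nonnegative mean, so $2\pi$ is reached almost surely. This proves Eq. (6). The transform has infinite slope at $\lambda_*$, so it cannot be finite beyond that point.

Now let $K\ge-\omega/2$ and $K\ne0$. Then $\lambda$ has the sign of $K$. At any zero of $m$ we would have $Dm'=\lambda$, which is impossible for a periodic function. Hence $m/\lambda>0$, and $\partial_u\log|\lambda|>0$.

For the derivative in $D$, put $q=j-m\rho$ and $\tilde\rho=mq/\lambda$. The equations for $m$ and $\rho$ give
$$Dq'=mq-\lambda\rho=\lambda(\tilde\rho-\rho).$$
Like $m$, the function $q$ has no zero. Since $\langle\tilde\rho\rangle=1$, it follows that $q$ and $\tilde\rho$ are positive. Using $m\rho=j-q$, we integrate by parts in two ways:
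$$\langle\rho m'\rangle=\langle q'\log|m|\rangle,\qquad \langle\rho m'\rangle=-\langle m\rho'\rangle=-\langle q'\log\rho\rangle .$$
Adding these and $\langle q'\log(q/|\lambda|)\rangle=0$, we obtain

$$2D\,\partial_D\log\frac{\lambda(K)}{K}=\Big\langle(\tilde\rho-\rho)\log\frac{\tilde\rho}{\rho}\Big\rangle .\tag{7}$$

The right side is positive unless $\tilde\rho=\rho$. In that case $q$, $m\rho$ and $m/\rho$ would be constant. Then $m$ and $b$ would be constant, which we have excluded.

As $K\to0$, $m/\lambda$ tends to the positive periodic solution $z$ of $Dz'+bz=1$, and $\tilde\rho\to jz$. Thus $\partial_u\log v=\langle\rho z\rangle>0$, and Eq. (7) persists at $K=0$. There $\tilde\rho=\rho$ would give $\pm D\rho'+b\rho=j$ for both signs, which again makes $b$ constant. ∎

For $K>0$, Eq. (4) is the projective form of a symmetric cooperative two-component system, in which $D$ acts as a frequency. The sign in Eq. (7) is then an instance of the frequency monotonicity of Liu, Lou and coworkers [11]. We also need $K<0$, which governs the loss of activity and for which that system is not cooperative.

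For $x\ge0$ define the signed rate function

$$J(x;u,D)=\operatorname{sign}(x-v)\max_{K\ge-\omega/2}\,[Kx-\lambda(K)].\tag{8}$$

It is continuous, and strictly increasing in $x$. The maximizer has the sign of $x-v$, so Lemma 2 shows that *$J$ is strictly decreasing in $u$ and in $D$*. By Eq. (5), $J=x^2/4+O(1+x)$ uniformly for bounded $u$, and $v\le u+\max f$.

**Lemma 3.** *Fix $h,x>0$ and a constant input $u$. For the unit with a wall, put $t=h\tau$ and $X=2\pi N(t)/t$. As $\tau\to\infty$, uniformly in the initial phase,*
$$\frac Dt\log\frac{\mathbb P(X<x)}{\mathbb P(X\ge x)}\longrightarrow J(x;u,D).$$

*Proof.* The event $X\ge x$ says that the first $k=\lceil xt/2\pi\rceil$ intervals sum to at most $t$. These intervals are independent. The first is dominated by a sum of $O(L)=o(k)$ copies of $T$. The others increase to $T$ in law as $L\to\infty$. So the logarithmic Laplace transform of the sum, divided by $k$, tends to that of $T$ along any sequence of initial phases.

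By Lemma 2 this limit is finite near zero, lower semicontinuous, differentiable inside its domain and steep. The Gärtner–Ellis theorem [12] gives the full large deviation principle. By Eq. (6), the cost of a mean interval $2\pi/x$ is $t|J(x)|/D+o(t)$, which proves the claim. ∎

## Noise-controlled selection in networks

Theorem 1 will follow from a dichotomy.

**Proposition 4.** *Let $D_-<D_+$. For every unit $l$, level $\ell$ and $\gamma>0$, either $\{y_l>\ell+\gamma\}$ is rare at $D_-$, or $\{y_l<\ell-\gamma\}$ is rare at $D_+$.*

We compare the two networks at nearly equal values of $D/\tau$, rather than at equal $\tau$. On this scale, more noise makes high counts more likely and low counts less likely. This lets us place two monotone finite Markov chains between the networks. The passage from strictly ordered Laplace transforms to stochastic order of long sums is in the spirit of Ref. [13].

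### A reference chain

Fix $D_0\in(D_-,D_+)$, and $c_2>0$ with $v_i(u_i(y),D_0)\le(c_2+a\|y\|)e_i$. With $c_1$ from Lemma 1 at $D_-$, set

$$R_0=\frac{3c_2}{1-a},\qquad x_0=2R_0\max_ie_i+1,\qquad J_0=\max_i|J_i(x_0+1;0,D_0)|,$$
$$C_0=3n(J_0+1),\qquad R=R_0+1+c_1+\frac{C_0+2}{D_-},\qquad U=1+\max_iu_i((R+1)e).$$

There are $\eta,\beta\in(0,1)$ such that

$$(1-\eta)J_i(x;u',D_+)+2\beta\le J_i(x;u,D_0)\le(1+\eta)J_i(x;u',D_-)-2\beta\tag{9}$$

for all $i$, all $x\ge0$ and all $u,u'\in[0,U]$ with $|u-u'|\le\beta$.

To see this, first take $u'=u$ and $\beta=0$. The factors $1\pm\eta$ work against us only where the corresponding $J_i$ is negative, which is a bounded set. So a small $\eta$ keeps both inequalities strict. For large $x$, the margin $\eta x^2/4-O(x)$ covers all $u,u'$. On the remaining compact set, continuity provides $\beta$.

Choose $0<\delta<\min(\gamma,1/2)$ so that changing every coordinate of $y$ by at most $2\delta$ changes every input by at most $\beta$. Finally, take $h$ small in terms of all these constants, and put $M=h^{-2/3}$. Thus $hM$ is small and $hM^2$ is large. From now on only a parameter $\varepsilon\to0$ varies.

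Let $\Lambda_{k,i}$ be independent logistic variables, with $\mathbb P(\Lambda\ge s)=1/(1+e^s)$. For $\theta=\pm\beta$ we define a chain on the finite grid $(h^2\mathbb N_0)^n\cap\{\|z\|\le R\}$ by

$$Z_{k+1,i}=\min(e^{-h}Z_{k,i}+h\zeta_{k,i},\,Re_i),\quad\text{rounded down to the grid.}$$

Here $\zeta_{k,i}$ is the largest $x\in h\mathbb N\cap(0,M]$ with
$$J_i(x;u_i(Z_k),D_0)\le\theta+\varepsilon\Lambda_{k,i}/h,$$
and it is $0$ if there is none. The update is nondecreasing in $Z_k$ and in $\Lambda_k$. For $x\in h\mathbb N\cap(0,M]$,

$$\frac\varepsilon h\log\frac{\mathbb P(\zeta_{k,i}<x\mid Z_k)}{\mathbb P(\zeta_{k,i}\ge x\mid Z_k)}=J_i(x;u_i(Z_k),D_0)-\theta .\tag{10}$$

*Mixing.* We use the splitting argument of Dubins and Freedman [14]. If $\theta+\varepsilon\Lambda_{k,i}/h\le0$ for all $i$, then $\zeta_{k,i}\le v_i$, so
$$\|Z_{k+1}\|\le[1-(1-a)h/2]\,\|Z_k\|+c_2h .$$
A fixed number $k_0\ge\lceil1/h\rceil$ of such steps brings every state below $R_0e$. This has positive probability, at least $2^{-nk_0}$ when $\theta=-\beta$.

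If instead $\theta+\varepsilon\Lambda_{k,i}/h\ge J_0$, then $\zeta_{k,i}\ge x_0$ and $Z_{k+1,i}\ge\min(Z_{k,i}+hR_0e_i,\,R_0e_i)$. If this holds for all $i$ in the last $\lceil1/h\rceil$ of the $k_0$ steps, every state ends above $R_0e$. For small $\varepsilon$ this has probability at least $e^{-C_0/\varepsilon}$.

Let $F$ be an increasing function on the grid, and run the chain from its top and bottom states with the same $\Lambda$. On at least one of the two events just described, the final values of $F$ differ by at most half its oscillation. Hence $k_0$ steps contract the oscillation of increasing functions, and the chain converges to a unique stationary law $\mu_\theta$. For $\theta=-\beta$ and small $\varepsilon$ the contraction factor is at most

$$1-\tfrac12e^{-C_0/\varepsilon}.\tag{11}$$

### A sharp threshold

Let $p(s)$ be the probability of an increasing event when finitely many independent logistic variables are all shifted by $s$. Given all variables but the $j$th, the event is a half-line. Its conditional probability $p_j$ has derivative $p_j(1-p_j)$ under a shift of that variable, and this is also its conditional variance. The Efron–Stein inequality therefore gives
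$$p'=\sum_j\mathbb E\,p_j(1-p_j)\ge p(1-p).$$
This is a form of the Moore–Shannon inequality, or of logistic isoperimetry [15]. Integration yields $p(-s)[1-p(s)]\le e^{-2s}$.

Apply this to the event $\{Z_{k,l}\ge\ell\}$ with $s=\beta h/\varepsilon$, and let $k\to\infty$:

$$\mu_{-\beta}(z_l\ge\ell)\;\mu_\beta(z_l<\ell)\le e^{-2\beta h/\varepsilon}.\tag{12}$$

Each transition probability of $Z$ is the probability that $\theta+\varepsilon\Lambda_k/h$ lies in a fixed box. Hence $\varepsilon$ times its logarithm converges in $[-\infty,0]$. By the Markov chain tree theorem [7], stationary probabilities are ratios of sums of products of transition probabilities. So both factors in Eq. (12) have limiting exponential rates.

It follows that *one and the same factor in Eq. (12) is at most $e^{-c/\varepsilon}$ for all small $\varepsilon$*, with some $c>0$.

### Comparison with the network

Divide time into blocks of length $h\tau$. Let $X_i$ be $2\pi/(h\tau)$ times the count of unit $i$ in a block. If the block starts at $y$ and ends at $\hat y$, the path stays between $e^{-h}y$ and $y+hX$, and

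$$e^{-h}(y+hX)\le\hat y\le e^{-h}y+hX.\tag{13}$$

*The stronger noise.* Take $D=D_+$, $\tau=(1-\eta)D_+/\varepsilon$ and $\theta=\beta$. Start the chain at $Z_0=0$ at an arbitrary time. We construct a coupling with $y\ge Z_k-\delta$ at the start of every block $k$.

Suppose this holds at the start of block $k$. Throughout the block $y\ge Z_k-2\delta$, so the input of unit $i$ is at least $(u_i(Z_k)-\beta)_+$. Let $X_i^\circ\le X_i$ be the normalized count obtained with that constant input and the same noise. Given the past, the $X_i^\circ$ are independent.

Only finitely many inputs and levels occur. Thus Lemma 3 and Eqs. (9) and (10) show, for small $\varepsilon$, that $X_i^\circ$ stochastically dominates $\zeta_{k,i}$. Couple them, independently for each $i$, so that $\zeta_{k,i}\le X_i^\circ$. The process $Z$ then has its prescribed law, and Eq. (13) gives
$$\hat y\ge Z_{k+1}-e^{-h}\delta-h^2M\ge Z_{k+1}-\delta .$$
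This closes the induction. Consequently

$$\limsup_{t\to\infty}\mathbb P(y_l(t)<\ell-\gamma)\le\mu_\beta(z_l<\ell).\tag{14}$$

*The weaker noise.* Take $D=D_-$, $\tau=(1+\eta)D_-/\varepsilon$ and $\theta=-\beta$. Consider the $k_0\lceil e^{(C_0+1)/\varepsilon}\rceil$ blocks preceding a late time $t$. Start the chain at its top state at the beginning of the first block. By Eq. (11), at time $t$ it gives the set $\{z_l\ge\ell\}$ its stationary probability up to $O(e^{-1/\varepsilon})$.

Call the run good if $\|y\|\le R$ at all block ends and $X_i\le M$ in all blocks. By Lemma 1, the first condition fails at a given late time with probability at most $2e^{-(C_0+2)/\varepsilon}$. If a block starts with $\|y\|\le R$, all inputs stay below $U$ until some normalized count exceeds $M$. By comparison and Lemma 3, that happens with probability at most
$$ne^{-hM^2/(8\varepsilon)}\le ne^{-(C_0+2)/\varepsilon}.$$
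So the run is good with probability $1-O(e^{-1/\varepsilon})$.

Now define $X_i^\circ$ with the constant input $u_i(Z_k)+\beta$. Lemma 3 and Eqs. (9) and (10) give a coupling with $\min(X_i^\circ,M)\le\zeta_{k,i}+h$.

On a good run, $y\le Z_0+\delta$ initially. If $y\le Z_k+\delta$ at the start of a block, then $y\le Z_k+2\delta$ throughout it. Hence $X_i\le\min(X_i^\circ,M)$. Together with $\|\hat y\|\le R$, Eq. (13) gives
$$\hat y\le Z_{k+1}+e^{-h}\delta+2h^2\le Z_{k+1}+\delta .$$
Therefore

$$\limsup_{t\to\infty}\mathbb P(y_l(t)>\ell+\gamma)\le\mu_{-\beta}(z_l\ge\ell)+O(e^{-1/\varepsilon}).\tag{15}$$

In both comparisons $\tau$ runs through all large values as $\varepsilon\to0$. Eqs. (14) and (15), with the conclusion drawn from Eq. (12), prove Proposition 4. ∎

### Proof of Theorem 1

Define
$$y_l^+(D)=\inf\{\ell:\{y_l>\ell\}\text{ is rare at }D\},\qquad y_l^-(D)=\sup\{\ell:\{y_l<\ell\}\text{ is rare at }D\}.$$
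These are finite by Lemma 1, and $y^-\le y^+$. Proposition 4 says that $y^+(D_-)\le y^-(D_+)$ whenever $D_-<D_+$. Hence $y^*=y^+$ is nondecreasing and
$$y^*(D-)\le y^-(D)\le y^+(D)\le y^*(D+).$$
This proves property 2.

Let $D$ be a continuity point of $y^*$, and consider a late block with small $h$. With probability tending to one as $\tau\to\infty$, both ends of the block are within $h^2$ of $y^*$. Eq. (13) then gives $X=y^*+O(h)$. Throughout the block the inputs are $u_i(y^*)+O(h)$, so comparison and Lemma 3 give $X_i=v_i(u_i(y^*),D)+O(h)$. Letting $h\to0$ proves Eq. (2). By continuity it also holds for all one-sided limits.

Finally, for continuity points $D<D'$, Lemma 2 gives
$$y_i^*(D')=v_i(u_i(y^*(D')),D')>v_i(u_i(y^*(D)),D)=y_i^*(D)>0 .$$
Such points are dense, so $y^*$ is positive and strictly increasing. ∎

## Bistability of a single unit

We now take $n=1$ and $u=ay$, and remove the wall.

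### The nonequilibrium potential

By Lemma 2, the function
$$w(K;u,D)=\frac{\lambda(\max(K,-\omega/2))}{K}$$
increases continuously and strictly from $0$ to $\infty$ as $K$ runs through $\mathbb R$. It is also strictly increasing in $u$ and $D$. Define $\kappa$ and $V$ on $(0,\infty)$ by

$$w(\kappa(y);ay,D)=y,\qquad V'=\kappa,\qquad\min V=0.\tag{16}$$

The function $\kappa$ has the sign of $y-v(ay,D)$, so the critical points of $V$ are the solutions of Eq. (2). It decreases strictly when $D$ increases or when a positive constant is added to $f$. Moreover $\kappa=\lambda_*/y$ for small $y$, and $\kappa\ge(1-a)y-\max f$ for large $y$. Thus $V$ diverges at both ends.

**Theorem 3.** *For one unit with $u=ay$ and no wall, the process has a unique stationary law. For every interval $I\subset(0,\infty)$ of positive length,*
$$\lim_{\tau\to\infty}\frac D\tau\log\mathbb P(y\in I)=-\inf_IV .$$
*The same holds for the stationary law $\mu$ of $y$ immediately after an event.*

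Where $\kappa\ge-\omega/2$, Eq. (16) reads $\lambda(\kappa)=\kappa y$. This is the zero-energy condition expected from slow–fast large deviations [7,8]. The other branch describes the loss of activity within a single long interval, a mechanism noticed in Ref. [3].

*Proof.* Put $\sigma=2\pi/\tau$. The values of $y$ after events form a Markov chain on $(\sigma,\infty)$,
$$Y_{k+1}=Y_ke^{-T_k/\tau}+\sigma .$$

*Stationarity.* By Girsanov's theorem, the law of $T_k$ dominates a multiple of Lebesgue measure on compact subsets of $(0,\infty)$, uniformly for bounded $Y_k$. So bounded sets satisfy Doeblin's minorization condition. As $y\to\infty$, we have $yT_0\to2\pi/a$ in probability. Fatou's lemma gives $\limsup(\mathbb E_yY_1-y)\le\sigma(1-1/a)<0$. By Foster's criterion the chain has a unique stationary law $\mu$.

The intervals are dominated by independent intervals at zero input. Hence the continuous-time process also has a unique stationary law, and its event rate $r$ is bounded below uniformly in $\tau$. By Lemma 1, $2\pi r=\mathbb Ey$ is bounded above. Balancing upward and downward crossings of a level gives the stationary density $p$ of $y$:

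$$y\,p(y)=\tau r\,\mu((y,y+\sigma]).\tag{17}$$

*Tails.* For any $C$, both laws have mass at most $e^{-C\tau}$ outside a suitable compact subinterval of $(0,\infty)$, for large $\tau$. At infinity this follows from Lemma 1 and Eq. (17). Near zero, take $k=\lceil\tau\rceil$ and note that $Y_k\ge2\pi e^{-(T_0+\dots+T_{k-1})/\tau}$. Chernoff's bound for the dominating intervals gives the claim for $\mu$. It passes to continuous time by $\mathbb P(y<x)\le r\,\mathbb E[T_0;Y_1<x+\sigma]$ and the Cauchy–Schwarz inequality.

*Long intervals.* Let $m_u<0$ solve Eq. (4) at input $u$ and $K=-\omega/2$. For $\phi\le2\pi$ put
$$W(\phi,u)=\exp\Big(-\frac1D\int_\phi^{2\pi}m_u\Big)\ge1 .$$
The function $\partial_um_u$ is periodic with mean $-1/2$. Hence $\partial_u\log W\ge-C$ for bounded $u$.

Between events the input decreases. So $W\exp(Cu-D^{-1}\int_0^t\lambda_*)$ is a supermartingale up to the next event, and $\mathbb P_y(T_0>t)\le C'\exp(D^{-1}\int_0^t\lambda_*)$. We substitute $dt=-\tau\,dy/y$ and use $\lambda_*/y\le\kappa(y)$. For each $R$ this gives

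$$\mathbb P_y(Y_1<x)\le C_R\,e^{\tau[V(y)-V(x)]/D},\qquad0<x\le y\le R.\tag{18}$$

*Test functions.* Fix $0<x_1<x_2$ and small $\eta,\delta>0$. Let $G(y)=V(y)\pm\eta y$, and let $F$ be a primitive of $e^{\tau G/D}\mathbf 1_{[x_1,x_2]}$. Stationarity gives $\int\Delta\,e^{\tau G/D}d\mu=0$, where

$$\Delta(y)=\tau e^{-\tau G(y)/D}\,\mathbb E_y[F(Y_1)-F(y)]
=\mathbb E_y\!\int_0^{\tau(Y_1-y)}\!e^{\tau[G(y+s/\tau)-G(y)]/D}\,\mathbf 1_{[x_1,x_2]}(y+s/\tau)\,ds .$$

Along convergent sequences of starting points, $\tau(Y_1-y)\le2\pi$ converges in law to $2\pi-yT$. Here $T$ is the interval at constant input $ay$. Put
$$\chi(k)=\mathbb E\int_0^{2\pi-yT}e^{ks/D}ds .$$
This function is strictly increasing where it is finite. By Eq. (6), $\chi(\kappa)=0$ if $\kappa\ge-\omega/2$. If $\kappa<-\omega/2$, then $\chi(\kappa)>0$ and $\chi=-\infty$ to the left of $\kappa$. In both cases $\chi(\kappa-\eta)<0<\chi(\kappa+\eta)$.

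Write $d\mu^V=e^{\tau V/D}d\mu$, and take the minus sign first. Fatou's lemma and compactness give $\Delta\le-c<0$ on $[x_1+\delta,x_2]$ for large $\tau$. On $[x_1-\delta,x_1+\delta]$ we have $\Delta\le C$, and elsewhere $\Delta\le0$. Since $\eta$ is arbitrary,

$$\mu^V[x_1,x_2]\le e^{o(\tau)}\mu^V[x_1-\delta,x_1+\delta].\tag{19}$$

Now take the plus sign. By Eq. (18), the contribution of negative $s$ is dominated by $C_Re^{-\eta|s|/D}$ for $y\le R$. Thus $\Delta\ge-C$ for $y\le R$, and dominated convergence gives $\Delta\ge c>0$ on $[x_1,x_2-\delta]$. Below $x_1$ we have $\Delta\ge0$. The oscillation of $F$ is $e^{O(\tau)}$ independently of $R$, so the tail bound controls $y>R$. For large $R$ we obtain

$$\mu^V[x_1,x_2-\delta]\le e^{o(\tau)}\mu^V[x_2-\delta,R]+e^{-\tau}.\tag{20}$$

*Conclusion.* Let $Q$ be a compact interval that contains the minima of $V$ and has $\mu(Q)\ge1/2$ for large $\tau$. Then $\mu^V(Q)\ge1/2$. Apply Eq. (20) with $x_1=\min Q$ and any other $x_2\in Q$, and apply Eq. (19) to $[x_2-\delta,R]$. This gives $\mu^V(Q)\le e^{o(\tau)}\mu^V[x_2-2\delta,x_2]$.

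So all subintervals $I\subset Q$ have the same $\mu^V$-mass up to factors $e^{o(\tau)}$. By continuity of $V$,
$$\mu(I)=\mu^V(Q)\,e^{-\tau\inf_IV/D+o(\tau)}.$$
The case $I=Q$ shows that $\mu^V(Q)=e^{o(\tau)}$. Eq. (17) and the tail bounds complete the proof. ∎

### The number of self-consistent states

We turn to Adler's equation and regard $v$ as a function of $\omega=\omega_0+u$. Put $\nu=\omega/D$ and $x=1/D$. The proof of Lemma 2 gives $1/v=\langle z\rangle$, where $Dz'+bz=1$. Solving for $z$ yields Stratonovich's formula [16] in the form

$$\frac Dv=\int_0^\infty e^{-\nu s}g(s)\,ds,\qquad g(s)=I_0\big(2x\sin\tfrac s2\big).$$

Expanding the Bessel function, we find

$$\frac\omega v=S(\nu,x)=\sum_{k\ge0}\binom{2k}{k}\Big(\frac x2\Big)^{2k}\prod_{j=1}^k\frac1{\nu^2+j^2}.\tag{21}$$

Thus $v/\omega$ is below one and has positive derivative in $\omega>0$. As $\omega\to\infty$, we have $v-\omega\to0$ and $\partial_\omega v\to1$. As $D\downarrow0$, $v$ decreases locally uniformly to $v_0=\sqrt{(\omega^2-1)_+}$.

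**Lemma 5.** *On $\omega>0$, the slope $\partial_\omega v$ increases strictly to a maximum $\Sigma(D)>1$ and then decreases strictly. The function $\Sigma$ is continuous and decreases strictly from $\infty$ to $1$.*

*Proof.* For $\alpha,\nu_1>0$, the equation $\alpha v=D(\nu-\nu_1)$ describes the intersections of the graph of $v$ with a line. By periodicity of $g$ and an integration by parts, it is equivalent to

$$(1-\alpha)(1-e^{-2\pi\nu})+\int_0^{2\pi}e^{-\nu s}(g'-\nu_1g)\,ds=0.\tag{22}$$

The ratio $I_1/I_0$ is increasing and concave on $(0,\infty)$ [17]. Hence
$$g'/g=x\cos\tfrac s2\cdot(I_1/I_0)\big(2x\sin\tfrac s2\big)$$
is log-concave on $(0,\pi)$ and negative on $(\pi,2\pi)$. So the signs of $g'-\nu_1g$ are at most $-,+,-$.

The left side of Eq. (22) is the Laplace transform of this density together with two atoms of opposite signs, at $0$ and $2\pi$. This measure has at most three sign changes. By Descartes' rule for Laplace transforms [18], the number of real zeros, counted with multiplicity, is at most three.

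Every tangent to the graph is such a line, because $\partial_\omega v>v/\omega$. Suppose that $\partial_\omega v$ had a local minimum. Then $v$ minus its tangent would have a triple zero there. It would be negative just to the left and positive at $\omega=0$, which gives a fourth zero. So there is no local minimum.

The slope starts below $1$ and tends to $1$, and $\int_0^\infty(\partial_\omega v-1)\,d\omega=0$. It therefore has a single maximum, which exceeds $1$. This maximum is nondegenerate, since fourfold contact is excluded. Hence $\Sigma$ is smooth.

To differentiate $\Sigma$, let a bar denote the average over $k$ weighted by the terms of Eq. (21). Put
$$A_k=\sum_{j=1}^k\frac{2\nu}{\nu^2+j^2},\qquad B_k=-\partial_\nu A_k .$$
Termwise comparison shows that $B_k<A_k/\nu$ for $k\ge1$. We have $\partial_\omega v=\partial_\nu(\nu/S)=(1+\nu\bar A)/S$. At the maximum, $\partial_\nu^2(\nu/S)=0$, which reads
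$$\overline{A^2}=2\bar A^2+2\bar A/\nu-\bar B>\bar A\,(2\bar A+1/\nu).$$
Both $A_k$ and $k/A_k$ increase with $k$. Chebyshev's association inequality, with the weights multiplied by $A_k$, gives $\overline{kA}\ge\bar k\,\overline{A^2}/\bar A$. At the maximum, therefore,

$$x\,\partial_x\frac{1+\nu\bar A}{S}=\frac{2\nu}{S}\Big[\overline{kA}-\bar k\,(2\bar A+1/\nu)\Big]>0 .$$

So $\Sigma$ decreases strictly in $D$. As $D\to0$ it diverges, because $v_0$ has unbounded slope. Since $\nu A_k\le2k$, the slope is at most $1+2\bar k$, which tends to $1$ uniformly in $\nu$ as $D\to\infty$. ∎

### Proof of Theorem 2

Eq. (2) reads $\psi(\omega)=\omega_0$, where $\psi=\omega-av$ and $\omega=\omega_0+ay$. Define $D_{\rm cr}$ by $\Sigma(D_{\rm cr})=1/a$. By Lemma 5, $\psi$ is strictly increasing for $D\ge D_{\rm cr}$. For $D<D_{\rm cr}$ it has one local maximum, of value $\omega_+$, followed by one local minimum, of value $\omega_->0$. This proves part 1.

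Where there are three solutions, put
$$\Gamma=V(y_H)-V(y_L)=\int_{y_L}^{y_H}\kappa\,dy .$$
Raising $\omega_0$ or $D$ adds a strictly decreasing function to $V$. Since $y_L$ and $y_H$ are strict local minima, $\Gamma$ is locally strictly decreasing in both parameters. It is positive near $\omega_0=\omega_-$, where $y_U$ and $y_H$ merge. It is negative near $\omega_0=\omega_+$, where $y_L$ and $y_U$ merge. So it has a unique zero $\Omega(D)$, which is continuous and strictly decreasing.

Theorem 3 now gives part 2. Off the curve $\omega_0=\Omega(D)$, the global minimizer of $V$ is unique and therefore continuous. This gives the final assertion of the theorem. It remains to prove the three inequalities in Eq. (3).

*First inequality.* As $D\to0$, $\psi$ tends to $\omega-av_0$, so $\omega_+\to1$ and $\omega_-\to\sqrt{1-a^2}$. The value $\omega_-$ is strictly decreasing in $D$ because $\partial_Dv>0$. The two extrema merge as $D\uparrow D_{\rm cr}$. Hence $\Omega(D_{\rm cr}-)=\omega_-(D_{\rm cr}-)<\sqrt{1-a^2}$.

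*Second inequality.* Take $\omega_0=\sqrt{1-a^2}$. For small $D$ there are three solutions. As $D\to0$, we have $y_L\to0$, while $y_U$ and $y_H$ tend to the same positive limit. By Eq. (5), $\kappa\ge\lambda_*/y\ge-C/y$ uniformly in $D$, so $\int_{y_U}^{y_H}\kappa\to0$. The integral $\int_{y_L}^{y_U}\kappa$ stays above a positive constant, because $\kappa$ grows as $D$ decreases. Thus $\Gamma>0$, and $\Omega(D)>\sqrt{1-a^2}$ for small $D$.

*Third inequality.* Fix $\omega_1\in(\sqrt{1-a^2},1)$ and a compact interval $I\subset(0,\infty)$ on which $v_0(\omega_1+ay)>y$. There $b>0$, and $p=Kv_0/b$ has mean $K$. Eq. (5) gives
$$\lambda(K)\le Kv_0+C(K^2+D|K|).$$
So there is $K_0>0$ with $w(-K_0)>y$ on $I$ for all small $D$. Hence $\kappa<-K_0$ on $I$, and this remains true for every $\omega_0\ge\omega_1$.

Eq. (5) also gives $\kappa\le y+1$ everywhere. For $\omega_1<\omega_0<1$ and small $D$ we therefore have
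$$\Gamma\le y_U(y_U+1)-K_0|I| .$$
The limit of $y_U$ as $D\to0$ tends to zero as $\omega_0\uparrow1$. So some $\omega_0<1$ has $\Gamma<0$ for all small $D$, and $\Omega(0+)<1$. ∎

## Variability of the event generation

Ref. [3] reports giant values of the long-time Fano factor. We use its expression through the stationary sequence of intervals,
$$F_\infty=\lim_{k\to\infty}\frac{\operatorname{Var}(T_1+\dots+T_k)}{k\,(\mathbb ET_1)^2}.$$

**Corollary 6.** *In the setting of Theorem 2, wherever there are three solutions,*
$$\liminf_{\tau\to\infty}\frac D\tau\log F_\infty\ge V(y_U)-2\,|V(y_H)-V(y_L)|.$$

The right side is positive in an open neighborhood of the curve $\omega_0=\Omega(D)$. Giant variability thus persists where one of the states is already exponentially rare. Positivity means that neither barrier is twice as high as the other or more, which is the criterion found by Lindner and Nicola [19] for giant diffusion.

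*Proof.* Let $H(y)=\tau\log[y/(y-\sigma)]$. Then $T_k=H(Y_{k+1})+\tau\log(Y_k/Y_{k+1})$. The last term telescopes, and $\log Y_k$ is square integrable. So the sums of $T_k$ and of $H(Y_k)$ have the same asymptotic variance. Hoeffding's identity gives
$$\operatorname{Cov}(H(Y_0),H(Y_k))=\iint\operatorname{Cov}(\mathbf 1_{Y_0>x},\mathbf 1_{Y_k>x'})\,H'(x)H'(x')\,dx\,dx' .$$
By the comparison principle the chain is stochastically increasing. Also $H'(y)\le-2\pi/y^2$. So the integrand is nonnegative, and the limit defining $F_\infty$ exists in $[0,\infty]$.

Restrict $x$ and $x'$ to within $\delta$ of $y_U$. Put
$$P=\mu(y<y_U-\delta)\,\mu(y>y_U+\delta),\qquad q=\mu(|y-y_U|\le2\delta).$$
In stationarity a downward crossing of $x'$ is as likely as an upward one, and the latter has probability at most $q$ for large $\tau$. Thus $\mathbb P(Y_0>x,\,Y_k\le x')\le(k+1)q$, and the covariance of the indicators is at least $P-(k+1)q$.

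By Theorem 3, $P/q\to\infty$ for small $\delta$. Summing over $k$, and using that $\mathbb ET_1$ is bounded, gives $F_\infty\ge c_\delta P^2/q$. We apply Theorem 3 again and let $\delta\to0$. The claim follows because one of $V(y_L)$ and $V(y_H)$ is zero. ∎

## Summary and conclusion

For phase oscillators with slow positive feedback, noise acts as an ordered control parameter. The reason is Eq. (7). Once the overall scale $D/\tau$ of the fluctuations is factored out, more noise makes every surplus of events more likely and every deficit less likely. Positive feedback preserves this order, so the selected state can only move upward.

For Adler's equation there is a single line of discontinuous transitions. It starts inside the deterministically bistable range and ends where the two folds merge. The Fano factor is exponentially large in a neighborhood of this line.

These results concern the limit $\tau\to\infty$ at fixed noise intensity and fixed network size. We do not claim monotonicity of the occupation probabilities at finite $\tau$. For networks we have also not removed the wall. The single-unit estimate (18) uses that the input decreases between events, and this fails when other units keep firing.
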